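# A Classification of Splittable Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splittability is the condition on an atomic set under which the stable and robust null space properties were shown to guarantee recovery by atomic norm minimization. It holds with constant 1 for sparse vectors and low rank matrices, and it was conjectured to hold with some positive constant for all full spark frames. We determine all frames of $\mathbb R^d$ that are splittable of order $2\le s<d$, together with their constants. Apart from bases, the only examples are direct sums of copies of a regular $4n$-gon, which are splittable only for $s=d-1$ and have best constant $\tan(\pi/4n)$. The conjecture therefore fails for every redundant full spark frame. At order one, the frames with constant 1 correspond to the centrally symmetric 2-level polytopes. We also show that the recovery guarantees survive for frames that themselves have a null space property, and we find the sharp threshold for this.

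## 1 Introduction

Let $\mathcal F=\{f_1,\dots,f_N\}$ be a frame of $\mathbb R^d$, that is, a spanning set of nonzero vectors, and let $F=[f_1,\dots,f_N]$. Its atomic norm [2] is
$$\|z\|=\min\{\|c\|_1: Fc=z\},$$
with unit ball $B=\operatorname{conv}(\pm\mathcal F)$. Let $\Sigma_s$ be the set of linear combinations of at most $s$ frame vectors. The tail of $z$ is
$$\sigma_s(z)=\min_{v\in\Sigma_s}\|z-v\|,$$
and $z_s$ denotes any minimizer. Given $y=Az_0+e$ with $\|e\|_2\le\epsilon$, the signal $z_0$ is estimated by
$$\hat z=\arg\min\|z\|\quad\text{subject to}\quad\|Az-y\|_2\le\epsilon. \tag{1}$$
Chen [3] obtained error bounds for (1) under the following hypothesis on the frame.

**Definition 1.1** ([3, Definition 2.5]). $\mathcal F$ is *$s$-splittable with constant $\beta>0$* if for all $x,y\in\mathbb R^d$,
$$\|x+y\|\ge\|x_s\|-\|y_s\|+\beta\big(\sigma_s(y)-\sigma_s(x)\big). \tag{2}$$

We require (2) for every choice of $x_s$ and $y_s$, as holds in the examples of [3]. Lemma 6.3 treats the weaker reading in which one choice is fixed.

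Replacing $y$ by $-y$ shows that (2) is equivalent to the following statement:
$$h(x):=\|x_s\|\text{ does not depend on the choice of }x_s,\text{ and }h-\beta\sigma_s\text{ is 1-Lipschitz for }\|\cdot\|. \tag{3}$$

For $s\ge d$ this is trivially true. For $s<d$, the frames shown to be splittable in [3] are the canonical basis, with constant $1$, and the regular octagon, with $s=1$ and constant $\sqrt2-1$. We ask what the complete list is, and which constants can occur.

### 1.1 Notations

$B^*$ is the unit ball of the dual norm, and $\mathcal N(A)$ is the null space of $A$. A *flat* is a subspace spanned by frame vectors, and a *$q$-flat* is a flat of dimension $q$. For a subspace $V$, $d_V(x)=\min_{v\in V}\|x-v\|$. The set of nonnegative combinations of $R$ is $\operatorname{cone}R$. A frame has *full spark* if any $d$ of its vectors are independent.

Two frames are *equivalent* if an invertible linear map carries the sets $B$ and $\Sigma_1$ of one onto those of the other. Equivalence preserves splittability and its constants.

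### 1.2 Examples

**Example 1.2** (Bases). For the canonical basis, $h+\sigma_s=\|\cdot\|_1$ and
$$h(x)-\sigma_s(x)=\max_{|T|=s}\big(\|x_T\|_1-\|x_{T^c}\|_1\big).$$
Both functions are 1-Lipschitz. Taking convex combinations gives (3) for every $\beta\le1$.

**Example 1.3** (Sums of Polygons). Let
$$\mathcal R_{n,k}=\{e^{i\pi j/(2n)}e_l:\ 0\le j<4n,\ 1\le l\le k\}\subset\mathbb C^k=\mathbb R^{2k}.$$
This frame consists of $k$ regular $4n$-gons in complementary planes. It is $(2k-1)$-splittable with every constant $\beta\le\tan(\pi/4n)$, by Lemma 6.2. The octagon of [3, Lemma 7.5] is $\mathcal R_{2,1}$.

### 1.3 Contributions and Organizations

The first contribution is Theorem 3.1, which says that for $2\le s<d$ there are no examples besides these two. No assumption is made on the spark, the norms of the frame vectors, or the size of $\beta$. In particular, the best constant of a splittable frame is always one of the numbers $1,\ \sqrt2-1,\ 2-\sqrt3,\dots$.

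Chen, Kümmerle and Wang [4, after Definition 3.6] conjectured that all full spark frames are splittable for small enough $\beta$. Corollary 3.2 shows that no redundant full spark frame is splittable of any order $2\le s<d$. To our knowledge, no obstruction to splittability was known before.

The second contribution concerns $s=1$, where there are many more examples. Theorem 4.1 identifies the frames with constant 1. Their norms are those of the finite dimensional CL-spaces, which are well known in Banach space theory [7, 8]. The identity $\|x\|=\|x_s\|+\sigma_s(x)$ that appears there is also a hypothesis of Sun and Tang [9], under the name norm-splitting property. We do not classify the frames with $s=1$ and $\beta<1$.

The third contribution is a replacement for splittability. By Theorem 3.1, the frame recovery results [3, Corollary 5.3] and [4, Theorem 3.7] apply only to bases when $2\le s\le d-2$. Corollary 5.2 proves such bounds whenever $F$ has the null space property with constant $\kappa$, the sensing matrix has constant $\rho$, and $\rho+2\kappa<1$. Theorem 5.3 shows that this threshold is sharp. Null space conditions on $F$ were used earlier in [5, 1].

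Section 2 collects two consequences of splittability. Section 3 proves the classification, Section 4 treats order one, and Section 5 contains the recovery results.

## 2 Nearest Points in Flats

In this section $1\le s<d$, and $\mathcal F$ is $s$-splittable with constant $\beta$. Note that $\Sigma_s$ is the union of the $s$-flats.

**Lemma 2.1.** *Let $V$ be an $s$-flat. Every $x$ has a unique nearest point $P_Vx$ in $V$, and*
$$\|P_Vx-P_Vy\|+\beta\,|d_V(x)-d_V(y)|\le\|x-y\|. \tag{4}$$

*Proof.* On $V$ the norm is a maximum of finitely many linear forms, each of which equals the norm on a nonempty open cone of $V$. Take one such form $g$, and a point $v$ of its cone that lies on no other $s$-flat.

Let $p,q\in V$ be nearest to $x,y$. For large $M$, the vectors $Mv+p$ and $Mv+q$ are best $s$-term approximations of $Mv+x$ and $Mv+y$. Their norms are $Mg(v)+g(p)$ and $Mg(v)+g(q)$. By (3),
$$g(p-q)-\beta\big(d_V(x)-d_V(y)\big)\le\|x-y\|.$$
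Maximize over $g$, and also exchange the roles of $x$ and $y$. This gives (4) with $p,q$ in place of $P_Vx,P_Vy$. The case $x=y$ gives uniqueness. ∎

By uniqueness, $P_V(tx+v)=tP_Vx+v$ for $t\in\mathbb R$ and $v\in V$. Applying (4) to $y=0$ and $x$ a nonzero vector of the form $z-P_Vz$ shows that $\beta\le1$.

**Lemma 2.2.** *Let $G$ be an intersection of flats of dimension at most $s$. If $v=\sum_i x_i$ lies in $G$ and $\sum_i\|x_i\|\le\|v\|$, then every $x_i$ lies in $G$. Consequently, if $G\ne\{0\}$, then $B\cap G$ is the convex hull of the vertices of $B$ that lie in $G$, and $G$ is a flat.*

*Proof.* Since $s<d$, a flat of dimension at most $s$ is an intersection of $s$-flats. So we may assume that $G=V$ is an $s$-flat. By (4),
$$\|v\|\ge\|x_i\|+\|v-x_i\|\ge\|P_Vx_i\|+\|v-P_Vx_i\|+2\beta d_V(x_i)\ge\|v\|+2\beta d_V(x_i).$$
Hence $x_i\in V$. For the last assertion, write a unit vector of $G$ as a convex combination of vertices of $B$. ∎

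In particular, every frame vector is a multiple of a vertex of $B$. From now on an *atom* means a vertex of $B$. The flats are exactly the subspaces spanned by atoms.

## 3 Classification Results

**Theorem 3.1.** *Let $2\le s<d$ and $\beta>0$. A frame $\mathcal F$ of $\mathbb R^d$ is $s$-splittable with constant $\beta$ if and only if one of the following holds.*

*(a) $\mathcal F$ is equivalent to the canonical basis, and $\beta\le1$.*

*(b) $d=2k$, $s=d-1$, $\mathcal F$ is equivalent to $\mathcal R_{n,k}$ for some $n\ge2$, and $\beta\le\tan(\pi/4n)$.*

**Corollary 3.2.** *If $2\le s<d<N$, then no full spark frame of $N$ vectors in $\mathbb R^d$ is $s$-splittable.*

*Proof.* In case (a), two frame vectors would be parallel. In case (b), $d\ge4$ and three frame vectors would lie in a plane. ∎

Examples 1.2 and 1.3 give one direction of Theorem 3.1. For the rest of this section we assume that $\mathcal F$ is $s$-splittable with constant $\beta$, where $2\le s<d$.

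### 3.1 Blocks and Ties

A *circuit* is a minimal linearly dependent set of atoms.

**Lemma 3.3.** *There is no circuit of size $q$ with $4\le q\le2s$.*

*Proof.* Take such a circuit with $q$ minimal.

Suppose $q\ge5$. Split the circuit into parts $C_1,C_2$ of sizes $\lceil q/2\rceil$ and $\lfloor q/2\rfloor$. Their spans meet in a line, which contains an atom by Lemma 2.2. This atom forms a circuit with $C_1$, of size between $4$ and $q-1$. This contradicts minimality.

Suppose $q=4$. The atoms in the span of the circuit define a finite subset of a real projective plane. By Lemma 2.2, this set contains the intersection of any two distinct lines that join pairs of its points. The classical Möbius net construction now produces infinitely many points.

Indeed, choose coordinates in which the circuit consists of $(0,0)$, $(1,1)$, and the horizontal and vertical points at infinity. The set then contains the diagonal point at infinity. If it contains $(j,0)$, it also contains $(j+1,1)$ and $(j+1,0)$. ∎

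Call a 2-flat *polygonal* if it contains three pairwise independent atoms. Two distinct polygonal planes meet only at $0$. Otherwise they share an atom, and two further atoms from each plane form a circuit of size four.

A *block* is either a polygonal plane, or the line of an atom that lies in no polygonal plane. Every atom lies in exactly one block. Lemma 3.3 gives the following.

> **(B)** If $I$ is an independent set of at most $2s-1$ atoms, then every atom in $\operatorname{span}I$ belongs to $\pm I$ or to a polygonal plane spanned by two members of $I$.

Together with Lemma 2.2, this shows that a flat of dimension at most $s$ is the $\ell_1$-sum of its intersections with the blocks. We use this fact repeatedly.

**Lemma 3.4.** *Let $G$ be a nonzero flat contained in a block $Y$, and let $H$ be a flat spanned by atoms outside $Y$. If $\dim G+\dim H\le s+1$, then $\|y+v\|\ge\|y\|$ for all $y\in G$ and $v\in H$.*

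*Proof.* Suppose first that $q=\dim H\ge2$. By Lemma 2.2 and Carathéodory's theorem, $v=\sum_{i=1}^qc_iw_i$ with atoms $w_i\in H$, coefficients $c_1\ge\dots\ge c_q\ge0$, and $\sum c_i=\|v\|$. By (B), the $w_i$ lie outside $Y$. The flat spanned by $G$ and $w_1,\dots,w_{q-1}$ has dimension at most $s$, so
$$\|y+v\|\ge\|y\|+c_1+\dots+c_{q-1}-c_q\ge\|y\|.$$

If $\dim G+\dim H\le s$, the claim follows directly from the $\ell_1$-sum decomposition.

In the only remaining case, $s=2$, $G=Y$ is a plane, and $H=\mathbb Rw$ for an atom $w$. The first case, with $G$ and $H$ exchanged, gives $P_Yw=0$. Then (4) gives $\|y+tw\|\ge\|P_Y(y+tw)\|=\|y\|$. ∎

Let $V_0$ be an $(s-1)$-flat. An atom $u$ with block $Y$ is a *normal* of $V_0$ if $\|u+v\|\ge1$ for all $v\in V_0\cap Y$.

Every $s$-flat containing $V_0$ has the form $V_0+\mathbb Ru$ with $u$ a normal. To see this, write it as $V_0+\mathbb Rw$ for an atom $w$ with block $Y$. If $V_0\cap Y=\{0\}$, take $u=w$. Otherwise $V_0\cap Y$ is a line, and we take a vertex of $B\cap Y$ on a supporting line parallel to it.

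**Lemma 3.5.** *Let $u,u'$ be normals of $V_0$ in different blocks. Put $V=V_0+\mathbb Ru$ and $V'=V_0+\mathbb Ru'$.*

*(a) $P_{V'}u=0$ and $d_{V'}(u)=1$.*

*(b) Let $v_0\in V_0$ lie in no smaller flat. Suppose that $d_V(x)=d_{V'}(x)$, and that a positive multiple of $x$ is sufficiently close to $u+u'$. Then for all large $M$,*
$$\|Mv_0+P_Vx\|=\|Mv_0+P_{V'}x\|. \tag{5}$$

*Proof.* (a) Let $Y$ be the block of $u$. Then $V'=(V_0\cap Y)\oplus H$, where $H$ is spanned by atoms outside $Y$. Lemma 3.4 with $G=(V_0\cap Y)+\mathbb Ru$ shows that $\|u+v\|\ge1$ for all $v\in V'$.

(b) By (a), $u+u'$ has distance $1$ from both $V$ and $V'$. We claim that its distance from any other $s$-flat $V_0+\mathbb Rw$, where $w$ is a normal, is greater than $1$.

By symmetry, assume that $w$ and $u'$ lie in different blocks. For $v\in V_0$ and $t\in\mathbb R$, apply (4) for $V'$ to the points $u+u'-v$ and $tw$. Using (a), we get
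$$\|u+u'-v-tw\|\ge\|u'-v\|+\beta\,\big|1-|t|\big|\ge1.$$
Equality forces $|t|=1$. It also forces $v=0$, because $0$ is the unique nearest point to $u'$ in $V$. Then $u+u'$, which has norm $2$, is the sum of $tw$ and another unit vector. Lemma 2.2 puts $w$ in the span of $u,u'$. The only atoms in that span are $\pm u,\pm u'$, a contradiction. This proves the claim.

So $V$ and $V'$ are the nearest flats to $x$ among the $s$-flats containing $V_0$. By Lemma 2.2, no other $s$-flat contains $v_0$. For large $M$, both vectors in (5) are therefore best $s$-term approximations of $Mv_0+x$. Their norms agree by (3). ∎

### 3.2 Frames with a Polygonal Plane

**Lemma 3.6.** *If there is a polygonal plane, then Theorem 3.1(b) holds.*

*Proof.* Let $Y$ be a polygonal plane. For atoms $v,u\in Y$ satisfying $\|u+tv\|\ge1$ for all $t$, define $\gamma(v,u)$ by
$$\|Mv+u\|=M+\gamma(v,u)\quad\text{for large }M.$$
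Fix such a pair and extend it to an independent set $I$ of $s+1$ atoms.

We claim that every $w\in I\setminus Y$ shares its block with another member of $I$. If not, then $\pm u$ and $w$ are normals of $V_0=\operatorname{span}(I\setminus\{u,w\})$. Choose $v_0$ as in Lemma 3.5(b), with component $v$ in $Y$. Applying (5) to $x=\pm u+w$ gives $\gamma(v,\pm u)=1$. The segments $[v,u]$ and $[v,-u]$ then lie on the unit sphere. Thus $B\cap Y$ is a parallelogram, and $Y$ is not polygonal. This proves the claim.

It follows that $\operatorname{span}I$ is a direct sum of polygonal planes $Y_1,\dots,Y_k$, with $2k=s+1$ and $k\ge2$. If some atom lay outside this span, exchanging it for a member of $I\setminus Y$ would contradict the claim. So $d=s+1$. By (B), all atoms lie in the planes $Y_i$, and $\mathbb R^d$ is their $\ell_1$-sum.

Now take pairs $(v,u)$ and $(v',u')$ as above in two different planes. Let $V_0$ be spanned by $v$, $v'$ and the other planes, and choose $v_0$ with components $v$ and $v'$ in the two planes. Applying (5) to $x=u+u'$ gives $\gamma(v,u)=\gamma(v',u')$. Thus all these numbers have a common value $\gamma$.

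By Lemma 3.5(a), $\|u+tv\|>1$ for $t\ne0$. By (4) for $V'=V_0+\mathbb Ru'$, we have $\|Mv+u\|\ge M+\beta$, so $\gamma\ge\beta$. Lemma 6.1 now shows that every $B\cap Y_i$ is an affinely regular $4n$-gon, where $\gamma=\tan(\pi/4n)$. Finally $n\ge2$, because the planes are polygonal. ∎

### 3.3 Frames without a Polygonal Plane

Assume now that there is no polygonal plane. Write $V_J$ for the span of an independent set $J$ of atoms. The letter $T$ always denotes such a set of size $s$, and we write $P_T,d_T$ for $P_{V_T},d_{V_T}$. The norm on $V_T$ is the $\ell_1$ norm of the coefficients. By Lemma 3.4,
$$P_Tw=0\quad\text{and}\quad d_T(w)=1\qquad\text{for every atom }w\notin\pm T. \tag{6}$$

Let $B_T^*$ be the polytope of functionals in $B^*$ that vanish on $T$. Then $d_T$ is the maximum of the vertices $\ell$ of $B_T^*$. Let $R_\ell$ be the set of atoms at which $\ell=1$. A vector $r$ satisfies $\ell(r)=\|r\|$ exactly when $r\in\operatorname{cone}R_\ell$. Therefore the full dimensional cone $C_\ell=\{x:d_T(x)=\ell(x)\}$ equals $V_T+\operatorname{cone}R_\ell$, and
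$$P_T(v+r)=v,\qquad d_T(v+r)=\ell(r)\qquad(v\in V_T,\ r\in\operatorname{cone}R_\ell). \tag{7}$$
So on $C_\ell$, the sum of $d_T(x)$ and the coefficients of $P_Tx$ in the basis $T$ is a linear form. We denote this form by $\varphi_\ell$. It equals $1$ on $T\cup R_\ell$.

Call an independent set $J$ of at least $s$ atoms *free* if, for every $T\subset J$ and all signs $\theta_w$, some functional in $B_T^*$ takes the value $\theta_w$ at each $w\in J\setminus T$. This functional can be taken to be a vertex. By (6), independent sets of size $s$ or $s+1$ are free. Our plan is to enlarge a free set until it is a basis.

Let $J$ be free and $T\subset J$. Let $\Lambda(J,T)$ be the set of vertices of $B_T^*$ that equal $1$ on $J\setminus T$. For any $z$ and large $M$, a vertex maximizing $\ell\big(z+M\sum_{w\in J\setminus T}w\big)$ belongs to $\Lambda(J,T)$. Hence the cones
$$K_\ell=V_J+\operatorname{cone}R_\ell,\qquad\ell\in\Lambda(J,T),$$
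cover $\mathbb R^d$.

If $z\in K_\ell$ and all the $c_w$ are large, then $x=z+\sum_{w\in J\setminus T}c_ww$ lies in $C_\ell$. By (7), $P_Tx$ and $d_T(x)-\sum c_w$ are then independent of the $c_w$. The same holds after changing the signs of members of $J$. The next lemma shows that these quantities, for all $T$ and all signs, are described by one family of functions.

**Lemma 3.7.** *Let $J$ be free. There are positively homogeneous functions $L_0$ and $L_w$, $w\in J$, on $\mathbb R^d$ with the following property. For every $T\subset J$, every $z$, all signs $\theta_w$ and all large $c_w$, the vector $x=z+\sum_{w\in J\setminus T}c_w\theta_ww$ satisfies*
$$P_Tx=\sum_{w\in T}L_w(z)\,w,\qquad d_T(x)=L_0(z)+\sum_{w\in J\setminus T}\big(c_w+\theta_wL_w(z)\big). \tag{8}$$
*Moreover, $L_w(z+v)=L_w(z)+v_w$ for $v=\sum_{w\in J}v_ww$.*

*Proof.* Fix $z$. For large $c_w$, write $P_Tx=\sum_{w\in T}p_ww$ and $d_T(x)=\delta+\sum c_w$. The numbers $p_w$ and $\delta$ depend on $T$ and on the signs outside $T$. For $\theta\in\{\pm1\}^J$, put
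$$E_T(\theta)=\delta+\sum_{w\in T}\theta_wp_w.$$

We first show that $E_T$ does not depend on $T$. It suffices to compare $T=T_0\cup\{a\}$ with $T'=T_0\cup\{b\}$. We use primes for the quantities belonging to $T'$. Take
$$x=z+\sum_{w\in J\setminus T_0}c_w\theta_ww,\qquad c_a-c_b=\delta-\delta',$$
with all $c_w$ large. Then $d_T(x)=d_{T'}(x)$. If $c_a,c_b\to\infty$ while the other coefficients stay fixed, then $x/c_a\to\theta_aa+\theta_bb$. So (5) applies, with $V_0=V_{T_0}$ and $v_0=\sum_{w\in T_0}\theta_ww$. It gives
$$c_a+\sum_{w\in T}\theta_wp_w=c_b+\sum_{w\in T'}\theta_wp'_w,$$
which says that $E_T(\theta)=E_{T'}(\theta)$.

The common function $E$ is affine in the signs indexed by any $T$ when the other signs are fixed. Since $s\ge2$, any two members of $J$ lie in a common $T$. Thus the multilinear expansion of $E$ has no term of degree two or more, and
$$E(\theta)=L_0(z)+\sum_{w\in J}\theta_wL_w(z).$$
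Comparing this with $E_T$ gives (8). Multiplying $z$ by a positive scalar multiplies $E$ by that scalar. Adding $v\in V_J$ to $z$ adds $\sum\theta_wv_w$ to $E(\theta)$. ∎

**Lemma 3.8.** *Let $J$ be free, and let $t\notin V_J$ be an atom with $L_0(t)=1$ and $L_w(t)=0$ for all $w\in J$. Then $J\cup\{t\}$ is free.*

*Proof.* Let $T\subset J$, and put $r=\sum_{w\in J\setminus T}\theta_ww$ and $q=|J|-s$. By (8), $d_T(t+cr)=1+cq$ for large $c$. A functional in $B^*_T$ attaining this value equals $1$ at $t$, and equals $\theta_w$ at each $w\in J\setminus T$. Negating the functional obtained for $-\theta$ gives the value $-1$ at $t$ instead. This is the required condition for the subsets $T$ of $J$.

It remains to treat $T'=(T\setminus\{a\})\cup\{t\}$ for $a\in T$. By the first paragraph and (7), for $c>0$,
$$P_T(r\pm ct)=0,\qquad d_T(r\pm ct)=q+c.$$
Let $L'$ denote the functions of Lemma 3.7 for the free set $T\cup\{t\}$. These equalities imply that $L'_0(r)=q$, and that $L'_w(r)=0$ for all $w\in T\cup\{t\}$.

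Now (8), applied to the subset $T'$, gives $d_{T'}(r\pm ca)=q+c$ for large $c$. A functional in $B_{T'}^*$ attaining this value equals $\theta_w$ on $J\setminus T$ and $\pm1$ at $a$. ∎

**Lemma 3.9.** *The atoms are the vectors of a basis and their negatives.*

*Proof.* Fix a set $T_1$ of $s$ independent atoms and a vertex $\ell_1$ of $B_{T_1}^*$. Put $\varphi=\varphi_{\ell_1}$.

Let $J$ be free and $T\subset J$. By (8), the function $L_0+\sum_{w\in J}L_w$ equals $\varphi_\ell$ on $K_\ell$ for each $\ell\in\Lambda(J,T)$. These finitely many cones are closed, convex and full dimensional, and they cover $\mathbb R^d$. Therefore
$$\bigcup\{K_\ell:\ \ell\in\Lambda(J,T),\ \varphi_\ell=\varphi\}$$
is the closure of the interior of the set $\{L_0+\sum L_w=\varphi\}$. In particular, this union does not depend on $T$. Let $D_J$ be its convex hull. Call a free set $J$ *admissible* if $D_J$ is nonempty and $D_J\cap(-D_J)=V_J$.

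*Step 1: $T_1$ is admissible.* By Lemma 2.2, $\operatorname{conv}T_1$ is a face of $B$. Choose a linear form $g$ that equals $1$ on $T_1$ and is less than $1$ at all other atoms. Then $\varphi-g$ vanishes on $V_{T_1}$, and it is positive on every $R_\ell$ with $\varphi_\ell=\varphi$. This gives $D_{T_1}\cap(-D_{T_1})=V_{T_1}$.

*Step 2: candidates for a new atom.* Let $J$ be admissible, with $V_J\ne\mathbb R^d$. The polyhedral cone $D_J/V_J$ is nonzero and pointed. Fix one of its extreme rays.

For each $T\subset J$, this cone is generated by the images of the sets $R_\ell$ with $\ell\in\Lambda(J,T)$ and $\varphi_\ell=\varphi$. So there are such a vertex $\ell_T$ and an atom $t_T\in R_{\ell_T}$ whose image generates the chosen ray. By (7) and (8),
$$L_w(t_T)=0\quad(w\in T),\qquad L_0(t_T)+\sum_{w\in J}L_w(t_T)=1. \tag{9}$$

All the terms in this sum are nonnegative. First, (8) and the triangle inequality give
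$$L_0(t_T)+\sum_{w\in J\setminus T}\theta_wL_w(t_T)\le1$$
for all signs. Changing one sign in (9) therefore shows that $L_w(t_T)\ge0$. Second, for $r=\sum_{w\in J\setminus T}w$ and any $z$, we have $d_T(z+cr)+d_T(z-cr)\ge2c\,d_T(r)$. By (8), this says that $L_0(z)\ge0$.

*Step 3: the candidates coincide.* Suppose $t=t_T$ and $t'=t_{T'}$ are different. We have $t'-\mu t\in V_J$ for some $\mu>0$. Since $t\notin V_J$, it follows that $t'\ne-t$, so $t$ and $t'$ are independent. By the last assertion of Lemma 3.7,
$$t'-\mu t=\sum_{w\in J}L_w(t')\,w-\sum_{w\in J}\mu L_w(t)\,w.$$
The left side has norm $1+\mu$. By Step 2, the norms of the terms on the right sum to at most $1+\mu$. Lemma 2.2 therefore puts each term in the span of $t,t'$. The only atoms there are $\pm t,\pm t'$, and none of them is in $J$. So every term is zero and $t'=\mu t$, a contradiction.

*Step 4: enlarging $J$.* Let $t$ be the common value of the $t_T$. Every $w\in J$ belongs to some $T$, so (9) gives $L_w(t)=0$ for all $w\in J$, and $L_0(t)=1$. By Lemma 3.8, $J'=J\cup\{t\}$ is free.

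For $T\subset J$ we have $\ell_T\in\Lambda(J',T)\subset\Lambda(J,T)$. Hence $D_{J'}$ is nonempty and
$$V_{J'}\subset D_{J'}\subset D_J+\mathbb Rt.$$
Since $t$ generates an extreme ray modulo $V_J$, the largest subspace contained in $D_J+\mathbb Rt$ is $V_{J'}$. So $J'$ is admissible.

By induction there is a free basis $J$. By (7), $P_T$ is then the coordinate projection onto $V_T$ for every $T\subset J$. By (6), an atom outside $\pm J$ would have all its coordinates equal to zero. Hence there is no such atom. ∎

*Proof of Theorem 3.1.* If there is a polygonal plane, Lemma 3.6 gives (b). Otherwise Lemma 3.9 and the bound $\beta\le1$ give (a). The converse is Example 1.2 and Lemma 6.2. ∎

## 4 Splittability of Order One

A centrally symmetric polytope $B$ is *2-level* if $|\ell(v)|=1$ for every vertex $v$ of $B$ and every vertex $\ell$ of $B^*$.

**Theorem 4.1.** *Let $d\ge2$. A frame is 1-splittable with constant $1$ if and only if $B$ is 2-level and every frame vector is a multiple of a vertex of $B$.*

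*Proof.* Suppose the frame is 1-splittable with constant $1$. By Lemma 2.2, every frame vector is a multiple of a vertex. For a vertex $v$ and $V=\mathbb Rv$, (4) and the triangle inequality give
$$\|x+tv\|=\|P_Vx+tv\|+d_V(x).$$
The slopes of this function of $t$ are $\pm1$. If $x$ is interior to the cone on which the norm equals a vertex $\ell$ of $B^*$, the slope at $t=0$ is $\ell(v)$. So $B$ is 2-level.

Conversely, for a vertex $v$, let $a_v(x)$ and $b_v(x)$ be the minimum and maximum of $\ell(x)$ over the vertices $\ell$ of $B^*$ with $\ell(v)=1$. The other vertices of $B^*$ are the negatives of these, so
$$\|x-tv\|=\max\{b_v(x)-t,\ t-a_v(x)\}.$$
The unique minimizer is $t=(a_v+b_v)/2$, the distance is $(b_v-a_v)/2$, and $\|x\|$ is the sum of $|t|$ and this distance. Therefore $h(x)=\|x\|-\sigma_1(x)$ for every choice of $x_1$, and
$$h(x)-\sigma_1(x)=\max_v\big(\|x\|-2d_{\mathbb Rv}(x)\big)=\max_va_v(x).$$
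This function is 1-Lipschitz, so (3) holds. ∎

**Remark 4.2.** The vertices of a cube give one example. For odd $d\ge3$, the $d+1$ vertices of a regular simplex centered at $0$ give another. Here $B^*$ is identified with $\{c\in[-1,1]^{d+1}:\sum c_i=0\}$, whose vertices are sign vectors. This frame has full spark, so the assumption $s\ge2$ cannot be dropped from Corollary 3.2.

## 5 Recovery without Splittability

The matrix $F$ has the *null space property of order $s$ with constant $\kappa$* if
$$\|b_T\|_1\le\kappa\|b_{T^c}\|_1\qquad\text{for all }b\in\mathcal N(F)\text{ and all index sets }|T|\le s.$$
For $\kappa<1$, this implies $\|Fa\|=\|a\|_1$ for every $s$-sparse $a$ [6, Chapter 4]. Under this property, (2) becomes true once the coefficient of $\sigma_s(x)$ is changed.

**Theorem 5.1.** *Suppose $F$ has the null space property of order $s$ with constant $\kappa<1/2$, and put $\beta=1-2\kappa$. Then for all $x,y$,*
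$$\|x+y\|\ge\|x_s\|-\|y_s\|+\beta\sigma_s(y)-\sigma_s(x). \tag{10}$$

*Proof.* Write $\sigma=\sigma_s(y)$, and $x_s=Fu$ with $u$ supported on a set $T$ of size at most $s$. Choose $b$ with $Fb=y$ and $\|x_s+y\|=\|u+b\|_1$. Then
$$\|x_s+y\|\ge\|x_s\|-\|b_T\|_1+\|b_{T^c}\|_1.$$

Adding minimal representations of $y_s$ and $y-y_s$ gives $g$ with $Fg=y$ and $\|g\|_1\le\|y_s\|+\sigma$. By the definition of the tail, $\|g_{T^c}\|_1\ge\sigma$ and $\|b_{T^c}\|_1\ge\sigma$. Since $b-g\in\mathcal N(F)$,
$$\|b_T\|_1\le\|g_T\|_1+\kappa\|g_{T^c}\|_1+\kappa\|b_{T^c}\|_1\le\|y_s\|+\kappa\sigma+\kappa\|b_{T^c}\|_1.$$
Hence $\|x_s+y\|\ge\|x_s\|-\|y_s\|+(1-2\kappa)\sigma$. Finally, $\|x+y\|\ge\|x_s+y\|-\sigma_s(x)$. ∎

Following [3, Definition 2.4], $A$ has the *robust* null space property if
$$\|z_s\|\le\rho\,\sigma_s(z)+\tau\|Az\|_2\quad\text{for all }z.$$
It has the *stable* null space property if $\|z_s\|\le\rho\,\sigma_s(z)$ for all $z\in\mathcal N(A)$. In the stable case we set $\tau=C/\nu_A$, where $C=\max_{\|z\|_2=1}\|z\|$ and $\nu_A$ is the smallest nonzero singular value of $A$.

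**Corollary 5.2.** *Let $F$ and $\beta$ be as in Theorem 5.1. If $A$ has either property with $\rho<\beta$, then every solution of (1) satisfies*
$$\|\hat z-z_0\|\le\frac{2(1+\rho)}{\beta-\rho}\,\sigma_s(z_0)+\frac{2\tau(1+\beta)}{\beta-\rho}\,\epsilon.$$

*Proof.* We use the argument of [3, Theorems 2.6 and 2.7], with (10) in place of (2). For any $w$, (10) gives
$$\|z_0+w\|\ge\|z_0\|-2\sigma_s(z_0)-\|w_s\|+\beta\sigma_s(w).$$
In the robust case, take $w=\hat z-z_0$. In the stable case, write $\hat z-z_0=w+\eta$ with $w\in\mathcal N(A)$ and $\eta\perp\mathcal N(A)$, so that $\|\eta\|\le2\tau\epsilon$. Since $\|\hat z\|\le\|z_0\|$, in both cases we obtain
$$(\beta-\rho)\sigma_s(w)\le2\sigma_s(z_0)+2\tau\epsilon,\qquad\|\hat z-z_0\|\le(1+\rho)\sigma_s(w)+2\tau\epsilon.$$
Combining these two inequalities finishes the proof. ∎

**Theorem 5.3.** *Let $s\ge1$ and $\kappa,\rho\in(0,1)$ with $\rho+2\kappa>1$. There are a full spark frame $F$ with the null space property of order $s$ and constant $\kappa$, and a matrix $A$ with the stable null space property of order $s$ and constant $\rho$, such that (1) with $\epsilon=0$ fails to recover some vector of $\Sigma_s$.*

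*Proof.* Choose $\delta\in(0,1)$ with $\rho(1-\delta)+2\kappa>1+\delta$. Divide $N=s+2L$ coordinates into groups of sizes $s,L,L$. Define vectors that are constant on each group by
$$b=\Big(\frac{2\kappa}s,\ \frac{1+\delta}L,\ -\frac{1-\delta}L\Big),\qquad g=\Big(\frac{\rho(1-\delta)}s,\ 0,\ \frac{1-\delta}L\Big).$$
Take an $(N-1)\times N$ matrix $F$ with $\mathcal N(F)=\mathbb Rb$. It has full spark, since no entry of $b$ is zero. For large $L$ it has the null space property with constant $\kappa$. Put $z=Fg$, and choose $A$ with $\mathcal N(A)=\mathbb Rz$.

The best approximations of $z$ are the vectors $F(g+tb)_T$, where $(t,T)$ minimizes $\|(g+tb)_{T^c}\|_1$ subject to $|T|=s$. The last $2L$ entries of $g+tb$ have $\ell_1$ norm
$$\mu(t)=(1+\delta)|t|+(1-\delta)|1-t|\ge1-\delta+2\delta|t|.$$
Any pair $(t,T)$ has cost at least $(1-s/L)\mu(t)$, while the minimal cost is at most $1-\delta$. So the minimizing values of $t$ tend to $0$ as $L\to\infty$.

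For large $L$, the minimizing $T$ must therefore be the first group. The cost is then $\mu(t)$, which forces $t=0$. Thus $\|z_s\|=\rho(1-\delta)=\rho\,\sigma_s(z)$, and $A$ has the stable null space property.

With $T$ the first group, put $v=F(g+b)_T\in\Sigma_s$. Then $A(v-z)=Av$, but
$$\|v-z\|\le1+\delta<\rho(1-\delta)+2\kappa=\|v\|.$$
So $v$ is not recovered. ∎

## 6 Appendix

**Lemma 6.1.** *Consider a normed plane whose unit ball is a polygon, and let $\gamma>0$. Suppose that for each vertex $v$, the two supporting lines parallel to $v$ touch the polygon only at vertices $\pm v^\perp$, and that $\|Mv\pm v^\perp\|=M+\gamma$ for large $M$. Then the polygon is an affinely regular $4n$-gon, and $\gamma=\tan(\pi/4n)$.*

*Proof.* Choose signs so that $(v,v^\perp)$ is positively oriented. In the coordinates $av+bv^\perp$, the edges after and before $v$ lie on the lines $a+\gamma b=1$ and $a-\gamma b=1$, respectively. So the line through $v$ parallel to $v^\perp$ supports the polygon, and $v^{\perp\perp}=-v$.

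The map $v\mapsto v^\perp$ is therefore a bijection of the vertices. It preserves their cyclic order, because $v^\perp$ maximizes $\det(v,\cdot)$ over the polygon.

Let $w$ be the vertex after $v$. Then $w^\perp$ is the vertex after $v^\perp$, so its coordinates satisfy $b-\gamma a=1$. The form $a+\gamma b$ defines the edge before $w$, so it takes the value $-\gamma$ at $w^\perp$. Writing $\gamma=\tan(\alpha/2)$ with $0<\alpha<\pi$ and solving these two equations gives
$$w^\perp=-(\sin\alpha)\,v+(\cos\alpha)\,v^\perp.$$
The same formula for the consecutive vertices $v^\perp,w^\perp$ gives $w=(\cos\alpha)\,v+(\sin\alpha)\,v^\perp$.

By iteration, the successive vertices are $\cos(j\alpha)\,v+\sin(j\alpha)\,v^\perp$. One of them is $v^\perp$, so $\alpha=\pi/(2n)$ for some integer $n$. ∎

**Lemma 6.2.** *$\mathcal R_{n,k}$ is $(2k-1)$-splittable with every constant $0<\beta\le\gamma:=\tan(\pi/4n)$.*

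*Proof.* First let $k=1$. The norm dominates the Euclidean norm, with equality on the lines of atoms. If $v$ is an atom, so is $iv$. Therefore the unique nearest point to $y=av+b\,iv$ on $\mathbb Rv$ is $av$, at distance $|b|$.

If $v$ is an atom closest in angle to $y$, then $|b|\le\gamma a$ and $\|y\|=a+\gamma|b|$. Hence $\|y_1\|=\|y\|-\gamma\sigma_1(y)$ for every choice of $y_1$. The function
$$\psi(y):=\|y\|-2\gamma\sigma_1(y)=a-\gamma|b|$$
is continuous and piecewise linear. Its linear pieces are vertices of $B^*$, so it is 1-Lipschitz.

For general $k$, write $x=(x^1,\dots,x^k)$ and $s=2k-1$. An $s$-flat is the sum of $k-1$ of the planes and the line of an atom in the remaining plane. So $\sigma_s(x)=\min_l\sigma_1(x^l)$ and $h(x)=\|x\|-\gamma\sigma_s(x)$. Both $h+\gamma\sigma_s=\|\cdot\|$ and
$$h(x)-\gamma\sigma_s(x)=\max_l\Big(\psi(x^l)+\sum_{j\ne l}\|x^j\|\Big)$$
are 1-Lipschitz. Their convex combinations give (3) for all $\beta\le\gamma$. ∎

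The last lemma shows that a favorable choice among the minimizers does not rescue the conjecture of [4].

**Lemma 6.3.** *Let $2\le s<d<N$. For Lebesgue almost every $F\in\mathbb R^{d\times N}$, there is no $\beta>0$ and no selection $x\mapsto x_s$ for which (2) holds.*

*Proof.* Almost every $F$ has full spark. For an index set $T$ of size $s$, the nearest points to $x$ in the corresponding flat are the vectors $Fc_T$, where $c$ minimizes $\|c_{T^c}\|_1$ subject to $Fc=x$.

If the minimizer is not unique, an edge of the polytope of minimizers is parallel to a null vector $b$ with minimal support, and $\sum_{j\notin T}\pm b_j=0$ for some signs. Up to scaling and signs, the $d+1$ nonzero entries of $b$ are minors of $F$. So this is one of finitely many nontrivial polynomial conditions on $F$. Thus for almost every $F$, nearest points in all $s$-flats are unique.

Suppose (2) holds for such an $F$ and some selection. Taking $y=-x$ shows that $\|x_s\|-\beta\sigma_s(x)$ is even, and hence 1-Lipschitz. So $x\mapsto\|x_s\|$ is continuous, and the proof of Lemma 2.1 goes through.

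The only other use of (3) in Sections 2 and 3 is in deriving (5). There, for large fixed $M$ and small $t>0$, the point $Mv_0+x-tu$ has $V'$ as its only nearest $s$-flat, and $Mv_0+x-tu'$ has $V$ as its only nearest $s$-flat. Letting $t\to0$ gives (5) by continuity. So Theorem 3.1(a) or (b) holds, which contradicts full spark as in Corollary 3.2. ∎
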